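\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uW}{\underline{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\buX}{\underline{\mathbf{X}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Synthesizing Correlated Randomness using Exactly Sampled Cosets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
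Alice and Bob observe the two components of a finite-alphabet IID source and send rate-limited messages to Charles. His output must have, up to a small total variation, a prescribed IID joint law with their observations. The three share common randomness at a limited rate. Atif, Padakandla and Pradhan obtained an inner bound for this problem from coset codes. We give a short, self-contained proof of that bound. Each encoder samples a coset exactly, so that, given the sources, the codewords are mutually independent and already have the desired law. The analysis reduces to a union bound and one use of ordinary soft covering. We prove the bound in the form to which the original coding scheme leads: the output is drawn from the sum of the auxiliary variables, the time-sharing variable is independent of the sources and output, and the sum-rate constraint has a term that involves the output. The printed statement omits these three features, and we show that omitting any one of them makes it false.
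\end{abstract}

\section{Introduction}

How much communication does it take to create a prescribed correlation across a network? In the instance considered here, Alice and Bob hold $X_1^n$ and $X_2^n$, which are independent and identically distributed (IID) in time with probability mass function (PMF) $p_{X_1X_2}$. They send messages of rates $R_1$ and $R_2$ to Charles. Every party may randomize privately, and all three see common randomness of rate $C$. Charles must output $Y^n$ so that $(X_1^n,X_2^n,Y^n)$ is nearly IID with a target PMF $p_{X_1X_2Y}$.

K\"orner and Marton \cite{KM} observed that two encoders who apply the same linear map let a decoder recover the sum of their sequences without recovering either one. Atif, Padakandla and Pradhan \cite{APP} carried this gain over to the synthesis problem. This article gives a simpler proof of their inner bound (Theorem~\ref{thm:main}). The statement printed in \cite{APP} needs three corrections, without which it is false (Proposition~\ref{prop:needed}). The corrected statement includes every rate triple allowed by the constraints derived in the proof in \cite{APP}.

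Soft covering, the basic tool of the subject, is due to Wyner \cite{Wyner}. The problem with one encoder was solved by Cuff \cite{Cuff} and by Bennett et al.\ \cite{BDHSW}. For two encoders, inner bounds from unstructured codes appear in \cite{APPunstr,KRPP}, and \cite{NSB} runs a rejection sampler at each encoder when shared randomness is unlimited. The structured bound has a quantum counterpart, proved by Atif and Pradhan \cite{AP}. Bernard and Padakandla \cite[Sec.~VI]{BP} recently rederived that counterpart in a framework built on likelihood encoders, proxy states and smooth multipartite covering; see also \cite{BPqsi}. We treat only the classical problem.

These proofs of the structured bound first draw a coset code and then let the encoder reweight its codewords. Two difficulties follow. First, the codewords are uniform and only pairwise independent, and the two codes depend on each other. For this reason \cite{APP} needs a covering lemma with a change of measure, applies it to one encoder at a time, time-shares between two corner points, and eliminates auxiliary rates. Second, the weights need not sum to one, and further covering estimates are needed to control the effect of normalizing them.

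Neither difficulty arises in our proof. An encoder uses a random seed to sample the coset of its auxiliary sequence from \emph{exactly} the right law, whatever the linear code may be. Independent seeds then give codewords that, conditionally on the sources, are mutually independent, correctly distributed, and independent of the linear code. We fix a list of seeds, and let the common randomness and an extra part of the message select one. The algebra enters only through the probability that two sequences share a syndrome, and the covering step does not involve it.

The ingredients are known, and our contribution is the way they are combined. The sampler is the exponential race of Li and El Gamal \cite{LE}, with a rank bound of the kind found in \cite{LE,LA}. Replacing a public seed by a short list, from which the sender names an entry, is Newman's idea \cite{Newman}. The covering lemma is a one-shot form of multiple-access resolvability \cite{Steinberg,FBS}, and we prove it by the fidelity and Jensen argument of Yassaee, Aref and Gohari \cite{YAG}. Both tools are proved in full in Appendix~\ref{app:lemmas}.

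\section{Preliminaries and Problem Statement}

Alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. Total variation is $\|P-P'\|=\frac12\sum_a|P(a)-P'(a)|$. The symbol $\FF$ denotes a finite field with addition $\oplus$. An underline denotes a pair, as in $\uX=(X_1,X_2)$, and $j$ always ranges over $\{1,2\}$. We drop the subscript of a PMF when its arguments identify it.

\begin{definition}\label{def:ach}
A code of length $n$ uses an index $\mu$ that is uniform on $[K]$, $K=\lfloor 2^{nC}\rfloor$, and independent of $\uX^n\sim p_{\uX}^n$. Encoder $j$ maps $(X_j^n,\mu)$ to a message $M_j\in[\Theta_j]$, and the decoder maps $(M_1,M_2,\mu)$ to $Y^n$. The three maps may use independent private randomness. A triple $(R_1,R_2,C)\in[0,\infty)^3$ is \emph{achievable} for $p_{\uX Y}$ if, for every $\epsilon>0$ and all large $n$, some code satisfies
\[
\tfrac1n\log\Theta_j\le R_j+\epsilon
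\qquad\text{and}\qquad
\Delta\triangleq\big\|p_{\uX^nY^n}-p^n_{\uX Y}\big\|\le\epsilon .
\]
The set of achievable triples is $\mathcal R_d(p_{\uX Y})$.
\end{definition}

\section{Distributed Soft Covering using Exactly Sampled Cosets}

\subsection{Exact Sampling and Soft Covering}

We need two lemmas. The first draws a sample from a PMF $\pi$ and describes it by a rank, which can be read without knowing $\pi$.

\begin{lemma}[Exponential race]\label{lem:race}
Let $\pi$ be a PMF on a set of $N$ elements. Give the elements independent exponential clocks $T_s$ of mean one. Define the winner and its rank by
\[
S=\operatorname*{arg\,min}_{s:\,\pi(s)>0}\frac{T_s}{\pi(s)},
\qquad J=|\{s:T_s\le T_S\}| .
\]
Then $S$ has PMF $\pi$, and $\EE[J\mid S]\le 1+N\pi(S)$.
\end{lemma}

\begin{lemma}[Soft covering]\label{lem:cover}
Let $(W_1,W_2,Y)\sim p_{W_1}p_{W_2}p_{Y|W_1W_2}$. Let $W_j(\mu,l)\sim p_{W_j}$, for $j\in[2]$, $\mu\in[K]$ and $l\in[L_j]$, be mutually independent, and put
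\[
\tilde P=\frac{1}{KL_1L_2}\sum_{\mu,l_1,l_2}p_{Y|W_1W_2}\big(\cdot\mid W_1(\mu,l_1),W_2(\mu,l_2)\big).
\]
Then $\EE\|\tilde P-p_Y\|^2\le\EE\min\{2,\Gamma(W_1,W_2,Y)\}$, where
\[
\Gamma(w_1,w_2,y)=\frac{1}{Kp(y)}\left(\frac{p(y|w_1)}{L_1}+\frac{p(y|w_2)}{L_2}+\frac{p(y|w_1,w_2)}{L_1L_2}\right).
\]
\end{lemma}

Each proof takes one paragraph; see Appendix~\ref{app:lemmas}.

\subsection{Main Result}

\begin{theorem}[{\cite[Thm.~1]{APP}, corrected}]\label{thm:main}
For a target $p_{\uX Y}$, let $\mathcal P(p_{\uX Y})$ be the set of PMFs $p=p_{Q\uW\uX Y}$ in which $W_1,W_2$ take values in a common finite field and, with $Z=W_1\oplus W_2$,
\begin{equation}\label{eq:pmf}
p=p_Q\,p_{\uX}\,p_{W_1|X_1Q}\,p_{W_2|X_2Q}\,p_{Y|ZQ}
\qquad\text{and}\qquad
p_{Q\uX Y}=p_Q\,p_{\uX Y}.
\end{equation}
For such a PMF put
\[
r_1=I(X_1;W_1|W_2,Q)+I(Z;W_2|Q),\qquad
r_2=I(X_2;W_2|W_1,Q)+I(Z;W_1|Q),
\]
and let $\beta(p)$ be the set of $(R_1,R_2,C)\in[0,\infty)^3$ such that, for $j=1,2$,
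\begin{subequations}\label{eq:region}
\begin{align}
R_j&\ge r_j,\label{eq:ra}\\
R_j+C&\ge r_j+I(Y;W_j|\uX,Q),\label{eq:rb}\\
R_1+R_2+C&\ge r_1+r_2+I(Y;\uW|\uX,Q).\label{eq:rc}
\end{align}
\end{subequations}
Then
\[
\mathcal R_s(p_{\uX Y})\triangleq
\operatorname{Closure}\Big(\bigcup_{p\in\mathcal P(p_{\uX Y})}\beta(p)\Big)
\subseteq\mathcal R_d(p_{\uX Y}).
\]
\end{theorem}

By \eqref{eq:pmf}, $H(W_1|\uX,W_2,Q)=H(W_1|X_1,W_2,Q)=H(W_1|X_1,Q)$. So $X_1$ may be replaced by $\uX$ in $r_1$, as it is in some of the constraints of \cite{APP}. Also $H(Z|W_2,Q)=H(W_1|W_2,Q)$. These identities and their mirror images give
\begin{equation}\label{eq:r}
r_j=H(Z|Q)-H(W_j|X_j,Q).
\end{equation}

We do not need the cardinality bounds $|\mathcal W_j|\le|\mathcal X_j|$ of \cite{APP}. Apart from this, Theorem~\ref{thm:main} differs from the printed statement in three places.
\begin{enumerate}
\item[(a)] The output is drawn from $p_{Y|ZQ}$, whereas the printed statement allows any $p_{Y|W_1W_2Q}$. The decoder in \cite[eq.~(6)]{APP} also draws the output from the sum.
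\item[(b)] The variable $Q$ is independent of $(\uX,Y)$, whereas the printed statement asks only that $(\uX,Y)$ have the target law. The proof in \cite{APP} uses $Q$ for time sharing, and its authors impose this independence in \cite[Thm.~1]{APPunstr}.
\item[(c)] The term $I(Y;\uW|\uX,Q)$ in \eqref{eq:rc} is missing from the printed sum-rate constraint. It is accounted for in \cite[eq.~(12)]{APP} and in the quantum version \cite[eq.~(4e)]{AP}.
\end{enumerate}
No rate triple produced by the scheme of \cite{APP} is lost. That proof ends with the system \cite[eq.~(12)]{APP}, in which the codebook rate of encoder $j$ is at most $R_j+\log|\FF|-H(Z|Q)$, and the encoders use shares $C_1,C_2$ of the common randomness with $C_1+C_2\le C$. Substituting these bounds into the first five inequalities of that system, and using \eqref{eq:r}, gives \eqref{eq:region}. Moreover, none of the corrections can be avoided.

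\begin{proposition}\label{prop:needed}
If any one of (a), (b), (c) is undone while the other two are kept, Theorem~\ref{thm:main} becomes false, even under the restriction $|\mathcal W_j|\le|\mathcal X_j|$.
\end{proposition}

The counterexamples are in Appendix~\ref{app:prop}. The proof of the theorem does not use them.

\begin{example}\label{ex:five}
Let $X_1,X_2$ be uniform on $\FF_5$ and $U_1,U_2$ uniform on $\{0,1\}$, all independent. Let $W_j=X_j\oplus U_j$ and $Y=Z$, with $Q$ constant. Since $H(U_1\oplus U_2)=3/2$,
\[
r_j=\log5-1,\qquad I(Y;W_j|\uX)=\tfrac12,\qquad I(Y;\uW|\uX)=\tfrac32 .
\]
At $C=0$ the theorem gives $R_1=R_2=\log 5-\frac14$. Appendix~\ref{app:prop} shows that no code has a smaller sum rate at $C=0$, so \eqref{eq:rc} is tight here.
\end{example}

\section{Proof of Distributed Soft Covering using Exactly Sampled Cosets}

Fix $p\in\mathcal P(p_{\uX Y})$, a triple $(R_1,R_2,C)\in\beta(p)$ and $\delta>0$. Bold letters denote sequences of length $n$, and $p$ with bold arguments denotes the product PMF. Encoder $j$ will spend rate $r_j$ on describing a coset and the remaining rate $R_j-r_j$ on naming a seed. Accordingly, put $K=\lfloor2^{nC}\rfloor$ and
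\[
k=\left\lceil\frac{n(H(Z|Q)+\delta)}{\log|\FF|}\right\rceil,\quad
N=|\FF|^k,\quad
D_j=\big\lceil2^{n(r_j+2\delta)}\big\rceil,\quad
L_j=\big\lceil2^{n(R_j-r_j+\delta)}\big\rceil .
\]
The random codebook consists of a sequence $\bQ\sim p_Q^n$, a uniform matrix $A\in\FF^{k\times n}$, and one \emph{seed} for each $(j,\mu,l)$ with $\mu\in[K]$ and $l\in[L_j]$. A seed is a table of $N$ independent exponential clocks of mean one, one for each syndrome $s\in\FF^k$. All these objects are independent of each other and of the sources. Almost surely no two clocks are equal. Besides linearity, the only property of $A$ that we use is
\begin{equation}\label{eq:hash}
\PP(A\bw=A\bw')=1/N\qquad\text{for }\bw\ne\bw' .
\end{equation}

\subsection{Encoder Mappings}

Encoder $j$ computes the syndrome law
\[
\pi_j(s)=\sum_{\bw:\,A\bw=s}p^n_{W_j|X_jQ}(\bw|\bX_j,\bQ),\qquad s\in\FF^k .
\]
Let $S_j(\mu,l)$ and $J_j(\mu,l)$ be the winner and its rank when the race of Lemma~\ref{lem:race} is run for $\pi_j$ with seed $(j,\mu,l)$. The encoder privately picks $l_j$ uniformly from $[L_j]$ and sends
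\[
M_j=\big(l_j,\ \min\{J_j(\mu,l_j),D_j\}\big).
\]
Thus $\Theta_j=L_jD_j$. Since $0\le r_j\le R_j$, we have $\frac1n\log\Theta_j\to R_j+3\delta$.

\subsection{Decoder Mapping}

Charles sorts the clocks of seed $(j,\mu,l_j)$ in increasing order and reads off the syndrome $\hat S_j$ that has the received rank. He chooses $\hat\bZ=\hat\bZ(\mu,l_1,l_2)$ to maximize $p(\bz|\bQ)$ subject to $A\bz=\hat S_1\oplus\hat S_2$. Ties are broken by a fixed rule, and $\hat\bZ=\mathbf 0$ if there is no solution. He outputs a sample from $p^n_{Y|ZQ}(\cdot|\hat\bZ,\bQ)$. Given the codebook and the sources, his output has PMF
\begin{equation}\label{eq:P}
P=\frac1{KL_1L_2}\sum_{\mu,l_1,l_2}p^n_{Y|ZQ}\big(\cdot\mid\hat\bZ(\mu,l_1,l_2),\bQ\big).
\end{equation}
The sources have their target law, so $\EE\Delta=\EE\|P-p^n_{Y|\uX}(\cdot|\buX)\|$.

\subsection{Analysis of Total Variation}

\noindent\textbf{Step 1: Codewords with the exact law.}
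For the analysis only, draw a word $\bW_j(\mu,l)$ from $p^n_{W_j|X_jQ}(\cdot|\bX_j,\bQ)$ conditioned on the coset $\{\bw:A\bw=S_j(\mu,l)\}$, using fresh randomness for each $(j,\mu,l)$. By Lemma~\ref{lem:race}, each coset is chosen with exactly its own probability. Distinct words use distinct seeds. Therefore
\begin{equation}\label{eq:key}
\begin{gathered}
\text{given }(A,\bQ,\buX),\text{ the words }\bW_j(\mu,l)\text{ are mutually independent,}\\
\text{and }\bW_j(\mu,l)\sim p^n_{W_j|X_jQ}(\cdot|\bX_j,\bQ).
\end{gathered}
\end{equation}
Write $\bW_j,S_j,J_j$ for the variables with $\mu=l=1$, and put $\bZ=\bW_1\oplus\bW_2$ and $\hat\bZ=\hat\bZ(1,1,1)$. The law in \eqref{eq:key} does not involve $A$. Hence $(\bQ,\buX,\bW_1,\bW_2)$ is IID according to $p$ and \emph{independent of $A$}.

Let $\tilde P$ be the mixture \eqref{eq:P} with $\bW_1(\mu,l_1)\oplus\bW_2(\mu,l_2)$ in place of $\hat\bZ(\mu,l_1,l_2)$. Then $\|P-\tilde P\|$ is at most the fraction of triples $(\mu,l_1,l_2)$ at which these two sequences differ. By symmetry among the triples,
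\begin{equation}\label{eq:split}
\EE\Delta\le\PP(\hat\bZ\ne\bZ)+\EE\big\|\tilde P-p^n_{Y|\uX}(\cdot|\buX)\big\| .
\end{equation}

\noindent\textbf{Step 2: Error in recovering the sum.}
We have $S_j=A\bW_j$, and $\bW_j$ is independent of the clocks given $(A,\bQ,\buX,S_j)$. So Lemma~\ref{lem:race} gives $\EE[J_j\mid A,\bQ,\buX,\bW_j]\le1+N\pi_j(A\bW_j)$. Now average over $A$. By \eqref{eq:hash}, the words other than $\bW_j$ contribute at most $1/N$ to the mean of $\pi_j(A\bW_j)$, so
\[
\EE[J_j\mid\bQ,\buX,\bW_j]\le2+Np(\bW_j|\bX_j,\bQ).
\]
If $J_1\le D_1$ and $J_2\le D_2$, then $\hat S_1\oplus\hat S_2=A\bZ$. An error then requires some $\bz\ne\bZ$ with $p(\bz|\bQ)\ge p(\bZ|\bQ)$ and $A\bz=A\bZ$. Given $(\bQ,\bZ)$, at most $1/p(\bZ|\bQ)$ sequences meet the first condition, and each meets the second with probability $1/N$. Markov's inequality and the union bound give
\begin{equation}\label{eq:dec}
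\PP(\hat\bZ\ne\bZ)\le
\sum_{j=1}^2\EE\min\left\{1,\frac{2+Np(\bW_j|\bX_j,\bQ)}{D_j}\right\}
+\EE\min\left\{1,\frac1{Np(\bZ|\bQ)}\right\}.
\end{equation}

\noindent\textbf{Step 3: Error in covering.}
By \eqref{eq:pmf} and \eqref{eq:key}, Lemma~\ref{lem:cover} applies to $\tilde P$ conditionally on $(\bQ,\buX)$. The PMF being approximated is $p^n_{Y|\uX Q}(\cdot|\buX,\bQ)$, which equals $p^n_{Y|\uX}(\cdot|\buX)$ by the second part of \eqref{eq:pmf}. Averaging over $(\bQ,\buX)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:cov}
\EE\big\|\tilde P-p^n_{Y|\uX}(\cdot|\buX)\big\|\le\sqrt{\EE\min\{2,\Gamma_1+\Gamma_2+\Gamma_{12}\}},
\end{equation}
where, for $(\bQ,\buX,\bW_1,\bW_2,\bY)$ IID according to $p$,
\[
\Gamma_j=\frac{p(\bY|\bW_j,\buX,\bQ)}{KL_j\,p(\bY|\buX,\bQ)},
\qquad
\Gamma_{12}=\frac{p(\bY|\bW_1,\bW_2,\buX,\bQ)}{KL_1L_2\,p(\bY|\buX,\bQ)} .
\]

\subsection{Rate Constraints}

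The weak law of large numbers, together with \eqref{eq:r}, \eqref{eq:rb} and \eqref{eq:rc}, gives the following limits in probability:
\begin{align*}
\tfrac1n\log\big(Np(\bW_j|\bX_j,\bQ)/D_j\big)&\to-\delta,\\
-\tfrac1n\log\big(Np(\bZ|\bQ)\big)&\to-\delta,\\
\tfrac1n\log\Gamma_j&\to r_j+I(Y;W_j|\uX,Q)-R_j-C-\delta\le-\delta,\\
\tfrac1n\log\Gamma_{12}&\to r_1+r_2+I(Y;\uW|\uX,Q)-R_1-R_2-C-2\delta\le-2\delta .
\end{align*}
Also $D_j\to\infty$. By bounded convergence, the right sides of \eqref{eq:dec} and \eqref{eq:cov} tend to zero, so $\EE\Delta\to0$ by \eqref{eq:split}. For each $n$, fix a codebook with $\Delta\le\EE\Delta$. These codes have $\Delta\to0$, and their message rates tend to $R_j+3\delta$.

Finally, let $(R_1,R_2,C)\in\mathcal R_s(p_{\uX Y})$ and $\epsilon>0$. Some $\beta(p)$ contains a triple within $\epsilon/4$ of it in each coordinate. Every constraint in \eqref{eq:region} that contains $C$ also contains a message rate, so $(R_1+\epsilon/2,R_2+\epsilon/2,C)\in\beta(p)$. The codes above for this triple, with $\delta=\epsilon/8$, satisfy Definition~\ref{def:ach} for all large $n$. This proves Theorem~\ref{thm:main}. \qed

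\begin{remark}
In the scheme of \cite{APP}, encoder $j$ uses only its own independent part $\mu_j\in[K_j]$ of the common randomness, where $K_j=\lfloor2^{nC_j}\rfloor$. The same proof covers this setting. Index the seeds by $(j,\mu_j,l)$ and apply Lemma~\ref{lem:cover} with $(1,K_1L_1,K_2L_2)$ in place of $(K,L_1,L_2)$. The result is \eqref{eq:region}, with $C$ replaced by $C_j$ in \eqref{eq:rb} and by $C_1+C_2$ in \eqref{eq:rc}.
\end{remark}

\appendices

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:race}}

Fix $s$ with $\pi(s)>0$. Given $T_s=t$, the element $s$ wins when $T_{s'}>t\pi(s')/\pi(s)$ for all $s'\ne s$. This has probability $e^{t-t/\pi(s)}$, so
\[
\PP(S=s,\ T_s\in dt)=e^{-t/\pi(s)}\,dt .
\]
Integration gives $\PP(S=s)=\pi(s)$ and $\EE[T_s\mid S=s]=\pi(s)$. Given $S=s$ and $T_s=t$, every other clock is a unit exponential conditioned to exceed a constant. It is therefore at most $t$ with probability at most $1-e^{-t}\le t$. Hence $\EE[J\mid S=s]\le1+N\,\EE[T_s\mid S=s]=1+N\pi(s)$. \qed

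\subsection{Proof of Lemma~\ref{lem:cover}}

Let $F=\sum_y\sqrt{\tilde P(y)p(y)}$. Write $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and apply the Cauchy--Schwarz inequality to get $\|\tilde P-p_Y\|^2\le(1-F)(1+F)\le2(1-F)$. Let $\EE_{w_1w_2}$ denote expectation given $W_1(1,1)=w_1$ and $W_2(1,1)=w_2$. Under this conditioning, one summand of $\tilde P(y)$ equals $p(y|w_1,w_2)$, another $L_2-1$ have mean $p(y|w_1)$, another $L_1-1$ have mean $p(y|w_2)$, and the rest have mean $p(y)$. Thus
\[
\EE_{w_1w_2}\tilde P(y)\le p(y)\big(1+\Gamma(w_1,w_2,y)\big).
\]
Now write $F=\sum_y\tilde P(y)\sqrt{p(y)/\tilde P(y)}$ and expand the first factor, omitting zero terms. By symmetry, all triples $(\mu,l_1,l_2)$ contribute equally to the mean. Jensen's inequality for the convex function $t^{-1/2}$ then gives
\[
\EE F=\sum_{w_1,w_2,y}p(w_1,w_2,y)\,\EE_{w_1w_2}\sqrt{\frac{p(y)}{\tilde P(y)}}
\ \ge\ \EE\big[(1+\Gamma(W_1,W_2,Y))^{-1/2}\big].
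\]
The lemma follows because $2\big(1-(1+\gamma)^{-1/2}\big)\le\min\{2,\gamma\}$ for $\gamma\ge0$. \qed

\section{Proof of Proposition~\ref{prop:needed}}\label{app:prop}

All three counterexamples have $C=0$. Two of them use the following bound, a variant of Wyner's converse for common information \cite{Wyner}.

\begin{lemma}\label{lem:conv}
Let $X_1$ and $X_2$ be independent. Suppose that every product set $\mathcal B_1\times\mathcal B_2\times\mathcal B_3$ inside the support $\Sigma$ of $p_{X_1X_2Y}$ has at most $b$ elements. If $(R_1,R_2,0)$ is achievable, then $R_1+R_2\ge H(\uX,Y)-\log b$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $\mathcal V=\mathcal X_1\times\mathcal X_2\times\mathcal Y$. A product PMF $\nu$ on $\mathcal V$ with $\nu(\Sigma^c)=0$ has entropy at most $\log b$. So $\nu(\Sigma^c)$ is bounded away from zero on the compact set of product PMFs with $H(\nu)\ge\log b+\eta$. Hence there is a constant $\kappa\ge0$ such that
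\[
H(\nu)\le\log b+\eta+\kappa\,\nu(\Sigma^c)\qquad\text{for every product PMF }\nu .
\]
Take a code as in Definition~\ref{def:ach} with $K=1$, and let $V_t=(X_{1t},X_{2t},Y_t)$. Given $\underline M=(M_1,M_2)$, the sequences $X_1^n$, $X_2^n$ and $Y^n$ are independent. Also $\PP(V_t\notin\Sigma)\le\epsilon$. Therefore $H(V_t|\underline M)\le\log b+\eta+\kappa\epsilon$. A maximal coupling with the target and Fano's inequality give $H(V^n)\ge nH(\uX,Y)-1-n\epsilon\log|\mathcal V|$. Insert both estimates into
\[
n(R_1+R_2+2\epsilon)\ge I(V^n;\underline M)\ge H(V^n)-\sum_{t=1}^nH(V_t|\underline M).
\]
Divide by $n$, and let $n\to\infty$, $\epsilon\to0$ and $\eta\to0$, in that order.
\end{proof}

\noindent\textbf{Undoing (a).}
Let $X_1=X_2=W_1=W_2=Y$ be a uniform element of $\FF_2$, with $Q$ constant. Here $Y$ is a function of $\uW$, and every right side in \eqref{eq:region} is zero. But any code with $K=1$ has
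\[
\PP(Y^n=X_1^n)\le2^{-n}\sum_{\underline m}\sum_{x^n}p_{Y^n|\underline M}(x^n|\underline m)=2^{-n}\Theta_1\Theta_2,
\]
while $\Delta\le\epsilon$ forces this probability to be at least $1-\epsilon$. So $(0,0,0)$ is not achievable.

\medskip
\noindent\textbf{Undoing (b).}
Let $X_1,X_2,Q$ be independent bits, with $X_1,X_2$ uniform and $\PP(Q=1)=1/4$. Over $\FF_2$, put $W_1=QX_1$ and $W_2=0$. Let $Y=Z$ if $Q=1$, and let $Y$ be an erasure symbol otherwise. Take the resulting $p_{\uX Y}$ as the target. The first part of \eqref{eq:pmf} holds, $r_1=r_2=1/4$, and $I(Y;\uW|\uX,Q)=0$. So $(\frac14,\frac14,0)$ satisfies \eqref{eq:region}.

A nonempty product set in the support has $|\mathcal B_3|=1$ if $|\mathcal B_1|=2$, and $|\mathcal B_3|\le2$ if $|\mathcal B_1|=1$. We may therefore take $b=4$. Since $H(\uX,Y)=2+H(Q)$, Lemma~\ref{lem:conv} requires $R_1+R_2\ge H(Q)>0.8$. The triple is not achievable.

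\medskip
\noindent\textbf{Undoing (c).}
In Example~\ref{ex:five}, the triple $(\log5-\frac12,\log5-\frac12,0)$ satisfies \eqref{eq:ra}, \eqref{eq:rb} and the printed constraint $R_1+R_2+C\ge r_1+r_2$. Its sum rate is $2\log5-1$.

A nonempty product set in the support satisfies $\mathcal B_3-\mathcal B_1-\mathcal B_2\subseteq\{0,1,2\}$. The Cauchy--Davenport theorem states that $|\mathcal B+\mathcal B'|\ge\min\{5,|\mathcal B|+|\mathcal B'|-1\}$ for nonempty $\mathcal B,\mathcal B'\subseteq\FF_5$. Applying it twice gives $|\mathcal B_1|+|\mathcal B_2|+|\mathcal B_3|\le5$, so we may again take $b=4$. Since $H(\uX,Y)=2\log5+\frac32$, Lemma~\ref{lem:conv} requires $R_1+R_2\ge2\log5-\frac12$. The triple is not achievable. This bound also proves the tightness claimed in Example~\ref{ex:five}. \qed

\end{document}
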